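# Local Samplers for Decomposable Graphical Models Can Mix Exponentially Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning for decomposable models usually relies on a Markov chain that changes a few edges of a chordal graph at a time. This paper shows that no such chain mixes rapidly under the standard assumptions of high-dimensional consistency. With $p$ Gaussian variables and $N$ observations, every sampler that changes a bounded number of edges per step can need $\exp(\Omega(\min\{N,p\log p\}))$ steps. This holds although the true graph is chordal with bounded degree, the precision matrix is well conditioned, and its nonzero entries are bounded away from zero. For single-edge samplers, we prove a stretched exponential bound for an open set of parameters on a graph of treewidth two. The classical sampler of Giudici and Green remains exponentially slow when initialized by greedy search, and it is superpolynomially slow when started at the empty graph.

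## 1 INTRODUCTION

A Gaussian graphical model describes the conditional independences of a random vector by the zero pattern of its precision matrix. The model is decomposable when this pattern is a chordal graph. Marginal likelihoods then have a closed form [3], so the posterior over graphs can be explored by Markov chain Monte Carlo. The classical algorithm, due to Giudici and Green [5], adds or removes one edge at a time while preserving chordality. Later samplers work on junction trees and may change several edges at once [6].

We ask whether such samplers converge in polynomial time when the statistical problem is well posed. Their practical difficulties on large problems are documented [7]. To our knowledge, however, no rapid mixing theorem and no exponential lower bound has been published for the posterior of a well-specified decomposable model.

Several results point toward rapid mixing. The posterior is consistent in high dimensions [11, 13]. For a fixed distribution that is faithful to an undirected graph, Auvray and Wehenkel [1] showed that single-edge search has only inclusion-optimal local optima in the large-sample limit. In related problems, the absence of bad local optima leads to polynomial mixing bounds. Yang, Wainwright and Jordan [14] proved such a bound for variable selection. Zhou and Chang [15] proved one for equivalence classes of directed acyclic graphs, under a signal condition imposed on every ordering of the variables.

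The closest negative result is due to Kijima, Kiyomi, Okamoto and Uno [8]. They exhibited exponentially slow mixing for a chain on the chordal graphs that obey prescribed edge constraints. Their target involves no data, and the constraints are part of the input.

We answer the question negatively, for all local samplers at once and without edge constraints. The data in our examples are drawn from a sparse, well-conditioned decomposable model with easily detectable edges. The obstacle is a wrong chordal graph that explains all covariances between vertices that are close to each other in that graph. An edge that would improve the fit closes a long cycle, so it cannot be added without many useless chords. Opening the cycle instead requires the removal of a strongly supported edge.

Section 2 specifies the posterior and the samplers. Section 3 proves a comparison inequality for posterior probabilities, derives a sufficient condition for slow mixing, and gives two families of models that satisfy it. Section 4 treats the starting points used in practice. Two lemmas are deferred to the appendix.

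## 2 BACKGROUND

Graphs have vertex set $\{1,\dots,p\}$ and are identified with their edge sets. A graph is chordal if it has no induced cycle of length four or more. The graph of a symmetric matrix $Q$ has an edge for each nonzero off-diagonal entry, and $\beta(Q)$ is the smallest absolute value of such an entry. We write $Q_U$ for a principal submatrix, $\|Q\|$ for the operator norm, $\|Q\|_F$ for the Frobenius norm and $\|Q\|_\infty$ for the largest absolute row sum.

We call $Q$ *regular* if its graph is chordal with maximum degree at most 12 and $\|Q-I\|_\infty\le 1/10$. A regular matrix is diagonally dominant and has condition number at most $11/9$.

The data are $N$ independent draws from $\mathcal N(0,\Sigma)$. The precision matrix $K=\Sigma^{-1}$ is regular, with graph $G^*$. Let $S$ be the sample second moment matrix. Up to a constant, the maximized log-likelihood of a graph $G$ is
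$$\ell(G)=\frac N2\max_Q\,\bigl(\log\det Q-\operatorname{tr}SQ\bigr),$$
where $Q$ ranges over the positive definite matrices whose graph is contained in $G$.

We use three standard facts about chordal graphs with cliques of size less than $N$ (see [10, Chapters 2 and 5] and [5]). The statements involving $S$ hold almost surely.

- **(F1)** If $H\subseteq G$ are chordal, then $G$ can be obtained from $H$ by adding one edge at a time, with every intermediate graph chordal.
- **(F2)** The maximizer $K_G$ in $\ell(G)$ is the sum of $(S_U)^{-1}$ over the maximal cliques $U$ of $G$, minus the same sum over the separators of a junction tree, all padded with zeros. Its inverse agrees with $S$ on the diagonal and on the edges of $G$.
- **(F3)** Let $uv\in G$, with $G$ and $G-uv$ chordal. Let $U$ consist of $u$, $v$ and their common neighbors. Then $U$ is a clique of $G$, and $U\setminus\{u,v\}$ separates $u$ from $v$ in $G-uv$. With $M=(S_U)^{-1}$,
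$$\ell(G)-\ell(G-uv)=-\frac N2\log\Bigl(1-\frac{M_{uv}^2}{M_{uu}M_{vv}}\Bigr).$$

The state space $\mathcal G$ may be any set of chordal graphs with cliques of size less than $N$, subject to two conditions. It must contain the chordal subgraphs of its members, and it must contain all chordal graphs of maximum degree at most 12. Bounds on degrees or clique sizes are thus allowed but not required. The posterior is
$$\pi(G)\propto\exp\bigl(\ell(G)-\operatorname{pen}(G)\bigr),\qquad G\in\mathcal G,$$
where, whenever $uv\in G$ and both $G$ and $G-uv$ belong to $\mathcal G$,
$$\lambda\le \operatorname{pen}(G)-\operatorname{pen}(G-uv)\le\Lambda:=\lambda+\log(N+1).\tag{1}$$

This covers the extended BIC [4]. It also covers the hyper-inverse Wishart $g$-prior with $g=1/N$ [2, 13], combined with a graph prior proportional to $e^{-\lambda|G|}$. Indeed, with $\nu\ge1$ degrees of freedom and $s$ common neighbors, the difference in (1) is then $\Lambda-\log\bigl(f(\frac{\nu+s+N}2)/f(\frac{\nu+s}2)\bigr)$, where $f(x)=\Gamma(x+\frac12)/\Gamma(x)$. The ratio lies in $[1,N+1]$ because $f(x)$ increases and $f(x)/x$ decreases.

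An *$r$-local sampler* is a finite Markov chain whose state determines a graph of $\mathcal G$, whose stationary law gives this graph the law $\pi$, and whose transitions change at most $r$ edges. It may depend on the data in any way and need not be reversible. Starting it at a graph $H$ means starting from the stationary law conditioned on $H$. Its mixing time is the number of steps needed to come within total variation distance $1/4$ of stationarity from every state.

The *Giudici–Green sampler* picks a uniform pair of vertices and proposes to add or remove that edge. It rejects proposals outside $\mathcal G$ and applies the Metropolis rule to the others, so it is 1-local. The multi-edge moves of [6] act inside one clique, so that sampler is $k^2$-local when cliques have size at most $k$.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We also fix a sufficiently small absolute constant $c_0$, and then a sufficiently large one $C_0$. Throughout,
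$$p\ge C_0,\qquad \lambda\ge C_0\log p,\qquad N\ge C_0\lambda,\qquad \eta:=c_0\sqrt{\lambda/N}.$$
A regular matrix $Q$ is *detectable* if $N\beta(Q)^2\ge C_0\Lambda$. This is the usual beta-min condition.

By Bernstein's inequality and a union bound, the data satisfy
$$\max_{u,v}|S_{uv}-\Sigma_{uv}|\le\eta/2\tag{2}$$
with probability at least $1-1/p$. **All results below assume (2).** The probabilities in their statements refer only to the sampler.

## 3 SLOW MIXING OF LOCAL SAMPLERS

We begin by comparing a graph $G$ with a reference graph $H$. The reference need not be correct, and the two graphs need not be nested. Only the covariances on the diagonal and on $G\cup H$ enter the bound.

**Proposition 1.** *There are absolute constants $c_1,C_1>0$, independent of $c_0$ and $C_0$, with the following property. Let $Q$ be regular and detectable, with graph $H$. Suppose that $|(S-Q^{-1})_{uv}|\le\eta$ on the diagonal and on the edges of $H$. Let $G\in\mathcal G$, $i=|H\setminus G|$ and $j=|G\setminus H|$. Let $E$ be the symmetric matrix with entries $\max\{\eta,|(S-Q^{-1})_{uv}|\}$ on $G\setminus H$ and zeros elsewhere. If $\|E\|\le c_1$, then*
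$$\log\frac{\pi(G)}{\pi(H)}\le C_1N\|E\|_F^2-\lambda j-c_1N\beta(Q)^2\,i.$$

PROOF. Write $\beta=\beta(Q)$ and $\Sigma_H=K_H^{-1}$. The formula of (F2) returns $Q$ when $S$ is replaced by $Q^{-1}$. The cliques of $H$ have bounded size, and each vertex lies in boundedly many cliques and separators. Therefore
$$\|K_H-Q\|\le C\eta,\qquad\|\Sigma_H-Q^{-1}\|\le C\eta .$$
Detectability gives $\eta\le c_0\beta$. Thus $\|K_H\|\le2$. Moreover, on each edge of $H$, the entry of $K_H$ has the same sign as that of $Q$ and has absolute value at least $\beta/2$.

Put $D=K_G-K_H$ and $\Phi=\operatorname{tr}(\Sigma_HD)-\log\det(I+\Sigma_HD)$. Let $E'$ be the restriction of $\Sigma_H-S$ to $G\setminus H$. The matrix $D$ is supported on $G\cup H$ and the diagonal, so (F2) gives
$$\frac2N\bigl(\ell(G)-\ell(H)\bigr)=\operatorname{tr}\bigl((\Sigma_H-S)D\bigr)-\Phi=\operatorname{tr}(E'D)-\Phi.\tag{3}$$
We have $|E'_{uv}|\le CE_{uv}$ for all $u,v$. Hence $\|E'\|_F\le C\|E\|_F$, and $\|E'\|\le C\|E\|\le1/8$ if $c_1$ is small.

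Let $W$ be symmetric with $\|W\|\le1/4$. Set $\tilde W=K_H^{1/2}WK_H^{1/2}$ and $\tilde D=\Sigma_H^{1/2}D\Sigma_H^{1/2}$. The matrix $X=(I-\tilde W)(I+\tilde D)$ is a product of two positive definite matrices, so $\operatorname{tr}X-p-\log\det X\ge0$. Expanding, and using $x+\log(1-x)\ge-x^2$ for $|x|\le1/2$, we obtain
$$\Phi\ge\operatorname{tr}(WD)+\operatorname{tr}\tilde W+\log\det(I-\tilde W)\ge\operatorname{tr}(WD)-4\|W\|_F^2.\tag{4}$$

Let $t=\beta/100$, and let $F$ have entries $-t\operatorname{sign}(Q_{uv})$ on $H\setminus G$ and zeros elsewhere. Then $\|F\|\le12t\le1/8$ and $\|F\|_F^2=2it^2$. Since $D=-K_H$ on $H\setminus G$, we also have $\operatorname{tr}(FD)\ge it\beta$. Taking $W=E'+F$ in (4) bounds the right side of (3) by
$$4\|E'\|_F^2+8it^2-it\beta\le C\|E\|_F^2-i\beta^2/200 .$$

It remains to bound the penalty. Choose one endpoint of each edge of $H\setminus G$, and delete from $H$ all edges at the chosen vertices. This removes at most $12i$ edges and leaves a chordal subgraph of both $G$ and $H$. By (F1) and (1),
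$$\operatorname{pen}(G)-\operatorname{pen}(H)\ge\lambda j-12\Lambda i .$$
Detectability absorbs the term $12\Lambda i$. ∎

With the truth as reference, the inequality shows that the statistical problem is well posed.

**Corollary 2.** *If $K$ is detectable, the graphs $G\ne G^*$ of maximum degree at most $\sqrt{N/\lambda}$ have total posterior probability at most $\pi(G^*)/p$. In particular, $\pi(G^*)\ge1-1/p$ if all graphs of $\mathcal G$ obey this degree bound.*

PROOF. Take $Q=K$. The nonzero entries of $E$ equal $\eta$, so $\|E\|\le c_0$ and $C_1N\|E\|_F^2\le\lambda j/2$. Hence $\pi(G)/\pi(G^*)\le e^{-\lambda(i+j)/2}$. At most $p^{2h}$ graphs have $i+j=h$, and we sum over $h\ge1$. ∎

We next apply Proposition 1 to a wrong reference. Let $Q$ be regular and detectable, with graph $H\ne G^*$. Given an integer $m$, call two vertices *remote* if they lie in the same component of $H$ at distance greater than $m$. For $\delta\ge\eta$, we say that $Q$ is an *$(m,\delta)$-decoy* if
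$$|(\Sigma-Q^{-1})_{uv}|\le\begin{cases}\delta&\text{for remote }u,v,\\ \eta/2&\text{for all other }u,v,\text{ including }u=v.\end{cases}$$

**Proposition 3.** *Let $K$ be detectable, and let $Q$ be an $(m,\delta)$-decoy with graph $H$. Write $\beta=\beta(Q)$, and suppose that $r\le m/2$ and $(r-1)\delta^2\le c_0^2\beta^2$. Put*
$$\tau=\exp\bigl(c\min\{N\beta^2,\lambda m\}\bigr).$$
*There is a set $\mathcal A\ni H$ with $\pi(\mathcal A)\le2/p$ that every $r$-local sampler started at $H$ leaves within $t$ steps with probability at most $t/\tau$. Its mixing time is therefore at least $\tau/2$.*

PROOF. Let $R=\min\{\lceil m/2\rceil-1,\lfloor N\beta^2/\lambda\rfloor\}$, so that $R+r\le m-1$. Define
$$\mathcal A=\{G\in\mathcal G: G\supseteq H,\ |G\setminus H|\le R\}.$$
Let $\partial\mathcal A$ consist of the graphs of $\mathcal G\setminus\mathcal A$ that differ from a member of $\mathcal A$ in at most $r$ edges. Take $G\in\mathcal A\cup\partial\mathcal A$, and define $i$, $j$ and $E$ as in Proposition 1. Note that $j\le R+r$.

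If $i=0$, then no edge of $G$ joins remote vertices, by Lemma 9 (see the appendix). If $i\ge1$, then $G$ arises from a member of $\mathcal A$ by at least one removal and at most $r-1$ additions. In that case at most $r-1$ of its edges join remote vertices. Consequently,
$$\|E\|_F^2\le2j\eta^2+8(r-1)\delta^2\min\{i,1\}\le 2j\eta^2+8c_0^2\beta^2\min\{i,1\}.$$
Also $j\eta^2\le R\eta^2+\eta^2+(r-1)\delta^2\le3c_0^2\beta^2$. Thus $\|E\|\le\|E\|_F\le c_1$, and Proposition 1 yields
$$\log\frac{\pi(G)}{\pi(H)}\le-\frac{\lambda j}2-\frac{c_1N\beta^2 i}2 .$$

At most $p^{2(i+j)}$ graphs have given values of $i$ and $j$. Summing over $\mathcal A$ gives $\pi(\mathcal A)\le2\pi(H)$, which is at most $2/p$ by Corollary 2. A graph of $\partial\mathcal A$ has $i\ge1$ or $j>R$, so
$$\frac{\pi(\partial\mathcal A)}{\pi(H)}\le2e^{-\lambda(R+1)/4}+4e^{-c_1N\beta^2/4}\le\frac1\tau .$$

We finish with the standard bottleneck argument [12]. The initial law is at most $1/\pi(H)$ times the stationary law, and this remains true at all times. At any given time, the graph is therefore in $\partial\mathcal A$ with probability at most $1/\tau$. The first graph visited outside $\mathcal A$ lies in $\partial\mathcal A$, and a union bound over time completes the proof. ∎

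### 3.1 A lower bound for every local sampler

We now construct a regular model that has a decoy. The difficulty is that $G^*$ is itself chordal. Its long cycles have chords, which must be detectable in the full model and yet useless to a sampler near the decoy. We arrange this with variables that are independent marginally and dependent conditionally.

**Proposition 4.** *For every $r\le p/20$ there is a regular matrix $K$ with $\beta(K)\ge c/r$, depending only on $p$ and $r$, with the following property. For all $N\ge Cr^2\Lambda$, the matrix $K$ is detectable and every $r$-local sampler has mixing time at least*
$$\exp\bigl(c\min\{N,\lambda p\}\bigr).$$

PROOF. Let $m=\lfloor(p-5)/6\rfloor$. We use $6m+5$ variables and make the others independent standard normals. Let $\rho$ be a small absolute constant, and let $\theta=c/\sqrt r\le\rho^2$. Define
$$V_+=\begin{pmatrix}1&0&\theta\\0&1&\theta\\\theta&\theta&1\end{pmatrix},\qquad V_-=\begin{pmatrix}1&\theta&\theta\\\theta&1&0\\\theta&0&1\end{pmatrix}.$$
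Generate triples $Z_t=(x_t,y_t,z_t)$, for $-m\le t\le m$, outward from $Z_0\sim\mathcal N(0,I)$:
$$Z_{\pm t}=\rho Z_{\pm(t-1)}+\xi_{\pm t},\qquad\xi_{\pm t}\sim\mathcal N(0,V_\pm),\qquad1\le t\le m.$$
Add two variables
$$w_+=\rho(x_m+y_m)+\zeta_+,\qquad w_-=\rho(y_{-m}+z_{-m})+\zeta_-,$$
where $\zeta_\pm$ are standard normal. All noise terms are independent of each other and of $Z_0$.

The precision matrix $K$ of these variables is the matrix of the quadratic form
$$|Z_0|^2+\sum_{t=1}^m\bigl(\xi_t^\top V_+^{-1}\xi_t+\xi_{-t}^\top V_-^{-1}\xi_{-t}\bigr)+\zeta_+^2+\zeta_-^2 .$$
We have
$$V_+^{-1}=\frac1{1-2\theta^2}\begin{pmatrix}1-\theta^2&\theta^2&-\theta\\\theta^2&1-\theta^2&-\theta\\-\theta&-\theta&1\end{pmatrix},$$
and $V_-^{-1}$ is obtained by exchanging $x$ and $z$. The block of $K$ between consecutive triples is $-\rho V_\pm^{-1}$. The block of the triple $Z_t$ is

- $I+\rho^2(V_+^{-1}+V_-^{-1})$ for $t=0$;
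- $(1+\rho^2)V_\pm^{-1}$ for $0<|t|<m$;
- $V_\pm^{-1}$ for $t=\pm m$, with $\rho^2$ added to the four entries indexed by the parents of $w_\pm$.

All these entries have absolute value at least $c\theta^2$, as do the entries $-\rho$ linking $w_\pm$ to their parents. So $G^*$ is a chain of cliques $Z_{t-1}\cup Z_t$, with the triangles $\{x_m,y_m,w_+\}$ and $\{y_{-m},z_{-m},w_-\}$ attached at the ends. It is chordal with maximum degree 8. Since $\|K-I\|_\infty=O(\rho)$, the matrix $K$ is regular, and $\beta(K)\ge c/r$.

Let $Q$ be the precision matrix of the same construction with $\theta=0$. Its graph $H$ consists of the three paths $(x_t)$, $(y_t)$, $(z_t)$ and the two triangles. It is regular, with $\beta(Q)=\rho^2$. Both $K$ and $Q$ are detectable when $N\ge Cr^2\Lambda$.

The matrices $\Sigma$ and $Q^{-1}$ differ by $O(\theta)$ in each entry. Triples on opposite sides of $Z_0$ share no noise term $\xi_t$. By the zeros of $V_\pm$, the only covariances that can depend on $\theta$ are those of the pairs

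- $x_s,y_t$ with $s,t<0$;
- $y_s,z_t$ with $s,t>0$;
- $x_s,z_t$, or $w_+,z_t$, or $w_-,x_s$.

Each of these pairs is at distance greater than $2m$ in $H$. Thus $Q$ is an $(m,C\theta)$-decoy. A small enough constant in the definition of $\theta$ gives $(r-1)(C\theta)^2\le c_0^2\rho^4$, and Proposition 3 applies. ∎

For fixed $r$, the signal strength is constant and the bound holds at all sufficiently large sample sizes. The proposition also applies to samplers that change as many as $c\min\{p,\sqrt{N/\Lambda}\}$ edges per step.

### 3.2 Extension to generic parameters

The preceding model contains exact cancellations. For single-edge samplers none are needed: the shape of the true graph and the order of magnitude of its parameters suffice. We use the known fact that the square of a chordal graph need not be chordal [9].

**Proposition 5.** *There is a chordal graph $G^*$ on $p$ vertices, of treewidth two and maximum degree 12, with the following property. Suppose that*
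$$C(\Lambda/N)^{1/4}\le\theta\le c(\lambda/N)^{1/6}.$$
*Let $K=I-A$, where $A$ is any symmetric matrix with $\theta/2\le|A_{uv}|\le\theta$ on the edges of $G^*$ and zeros elsewhere. Then $K$ is regular and detectable, and every 1-local sampler has mixing time at least*
$$\exp\bigl(c\min\{N\theta^4,\lambda p\}\bigr).$$

At the upper end of the range, $N\theta^4$ has order $N^{1/3}\lambda^{2/3}$.

PROOF. Let $m=\lfloor(p-16)/12\rfloor$. A *branch* is built from the polygon $w,a_0,\dots,a_m,b_m,\dots,b_0$, triangulated by the chords $a_kb_k$ and $a_kb_{k+1}$ for $0\le k<m$. To each side of the polygon we attach an *ear*, that is, a new vertex adjacent to both ends of the side. The ears are $e_0,\dots,e_L$ in cyclic order, where $L=2m+2$, the ear $e_0$ is on $wa_0$ and the ear $e_L$ is on $b_0w$. The four neighbors $a_0,b_0,e_0,e_L$ of $w$ are the *ports* of the branch.

The graph $G^*$ consists of three branches, distinguished by superscripts, which share only $w$. Unused vertices are isolated. This graph has the stated properties, and $K$ is regular and detectable.

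We now define $H$. In each branch it contains the two *rails* $a_0\cdots a_m$ and $b_0\cdots b_m$, and the *ear path* $e_0\cdots e_L$. The vertex $w$ and the ports are divided into four *hubs*:
$$\{w,e_0^1,a_0^2,a_0^3\},\quad\{e_L^1,e_0^2,b_0^3\},\quad\{a_0^1,e_L^2,e_0^3\},\quad\{b_0^1,b_0^2,e_L^3\}.$$
The last three hubs are triangles of $H$. Finally, $H$ joins $w$ to $e_0^1$, $e_1^1$, $a_0^2$ and $a_0^3$.

The three ear paths link the hubs in a row, and each rail hangs from one hub. Every cycle of $H$ is thus a triangle, and vertices in different hubs are remote. We claim that any two distinct vertices $u,v$ that are not remote satisfy the following.

(a) If $uv\in G^*$, then $uv\in H$.

(b) If $uv\in H\setminus G^*$, then $G^*$ has exactly one path of length two from $u$ to $v$, and this path is not in $H$.

(c) If $uv\notin H$, then every path of length two from $u$ to $v$ in $G^*$ is in $H$.

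Pairs involving an unused vertex are trivial, which leaves three cases.

First, suppose that $u,v\ne w$ lie in the same branch. Each rail hangs from a hub that the other two paths of its branch do not meet. So $u$ and $v$ lie on the same rail or on the same ear path. On a rail, only consecutive vertices are adjacent in $G^*$. Vertices two steps apart have the middle vertex as their only common neighbor, and vertices further apart have none. Ears are never adjacent in $G^*$. Consecutive ears share exactly one neighbor, to which $H$ does not join them. Other ears share none, except for $e_0$ and $e_L$, which are remote.

Second, suppose that $u,v\ne w$ lie in different branches. They are not adjacent in $G^*$, and they have a common neighbor, namely $w$, only if both are ports. Two ports that are not remote lie in the same hub. They satisfy (c) in the first hub and (b) in the others.

Third, suppose that $u=w$. Then $v$ lies on the rail $a^2$, on the rail $a^3$, or among $e_0^1,\dots,e_m^1$. Of these vertices, $a_0^2$, $a_0^3$ and $e_0^1$ are adjacent to $w$ in both graphs. The vertices $a_1^2$ and $a_1^3$ satisfy (c), and $e_1^1$ satisfies (b). The others are at distance at least three from $w$ in $G^*$. This proves the claim.

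Let $A_1$ be the restriction of $A$ to $H$. Let $A_2$ be the restriction of $A^2-A_1^2$ to $H$ and the diagonal, and set $Q=I-A_1-A_2$. On $H\cap G^*$ we have $|Q_{uv}|\ge\theta/2-O(\theta^2)$. On $H\setminus G^*$, (b) gives $\theta^2/4\le|Q_{uv}|\le\theta^2$. So $Q$ is regular and detectable, its graph is $H$, and $\theta^2/4\le\beta(Q)\le\theta^2$.

Expanding both inverses as Neumann series gives, entrywise,
$$\Sigma-Q^{-1}=(A-A_1)+(A^2-A_1^2-A_2)+O(\theta^3).$$
On the diagonal and on pairs that are not remote, both parentheses vanish, by (a), (c) and the definition of $A_2$. The upper bound on $\theta$ makes the remainder at most $\eta/2$. Thus $Q$ is an $(m,1)$-decoy, and Proposition 3 applies with $r=1$. ∎

If $A$ is nonnegative, each conditional covariance is a sum of positive terms over the walks that avoid the conditioning set. The distribution is then faithful to $G^*$. This does not conflict with the large-sample theorem of [1], because Proposition 5 bounds $N$ from above in terms of $\theta$. Note also that thresholding $|S_{uv}|$ at $\theta/4$ recovers $G^*$, so the learning problem itself is computationally easy.

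## 4 NATURAL STARTING POINTS

A mixing time refers to the worst initial state, so a good initialization might be expected to avoid the decoy. This section examines two common choices. The first is greedy search, which starts at the empty graph and repeatedly makes the single-edge change that most increases $\pi$.

**Proposition 6.** *In the setting of Proposition 4, greedy search returns the decoy graph $H$. An $r$-local sampler started there needs $\exp(c\min\{N,\lambda p\})$ steps to come within total variation distance $1/4$ of stationarity.*

PROOF. Let $P$ be the path obtained from $H$ by removing the two *closing edges* $x_my_m$ and $y_{-m}z_{-m}$. We use the number $\gamma$ that Lemma 10 associates with a move on the pair $uv$. Applied to $K$, the lemma gives $\gamma=-\rho+O(\rho^2)$ for $uv\in P$ and $\gamma=O(\rho^2)$ otherwise. We also have $\eta\le\rho^2$ and $\Lambda\le N\rho^4$.

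Hence, at any subgraph of $H$, adding an edge of $P$ raises $\log\pi$ by at least $N\rho^2/4$, and removing one lowers it. Every other move changes $\log\pi$ by $O(N\rho^4)$. Since $\rho$ is small, the search first builds $P$.

Now let the current graph lie between $P$ and $H$, and consider a legal move on a pair $uv\notin P$. If $uv$ is a closing edge, its common neighbor $w_\pm$ separates $u$ from $v$ in $H-uv$. Otherwise, either $u$ and $v$ lie in different components of $H$, or they have a single common neighbor $q\ne w_\pm$. In the latter case $q$ separates them in $P$ by (F3), and hence in $H$, because $P-q$ and $H-q$ have the same components.

In all cases Lemma 10, applied to the decoy $Q$, gives $\gamma=Q_{uv}$. The only improving moves are therefore the additions of closing edges, and the search stops at $H$. Proposition 3 gives the second claim. ∎

The second choice is to start the sampler at the empty graph. We show that it falls into a decoy by itself when the model contains many small copies of either construction.

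Take the construction of Section 3.1 with $r=1$, or that of Section 3.2, with the corresponding conditions on $N$ and $\theta$. Build it with $m=\lfloor c\log p/\log\log p\rfloor$ and no unused vertices. Let $n=O(m)$ be its number of variables, $Q$ its decoy and $H$ the graph of $Q$. Let $K$ consist of $\lfloor p/n\rfloor$ independent copies, with the remaining variables independent standard normals.

**Proposition 7.** *Suppose that $N\beta(Q)^2\ge\lambda\log^2p$. With probability at least $1-4/p$, the Giudici–Green sampler started at the empty graph visits no graph containing $G^*$ during its first*
$$\exp(c\lambda\log p/\log\log p)$$
*steps.*

PROOF. Write $\beta=\beta(Q)$. Say that a copy is *caught* when the current graph restricts to $H$ on it and has no edge leaving it. We show that some copy is caught quickly, and then that it stays close to $H$.

In both constructions, $H$ has a spanning tree on whose edges $|(Q^{-1})_{uv}|\ge\beta/5$. We take $P$ in the first construction and any spanning tree in the second. Order the at most $2n$ edges of $H$ with this tree first. Each remaining edge closes a triangle, whose third vertex separates the ends of that edge in the rest of $H$. Suppose that these edges are proposed in order on a copy that initially has no edges, and that no edge leaves the copy. Then every addition is legal and has $|\gamma|\ge\beta/10$ in Lemma 10, so it is accepted.

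The first proposals inside a given copy follow this order with probability at least $n^{-4n}$. This is at least $p^{-1/2}$ if the constant in $m$ is small. These events are independent across copies, so one of them occurs with probability at least $1-1/p$. By a Chernoff bound, every copy receives $2n$ proposals within $p^4$ steps with probability at least $1-1/p$.

As long as no edge leaves a copy, a pair with exactly one end in a copy has no common neighbor and has covariance zero. By Lemma 10, such an edge is accepted with probability at most $e^{-\lambda/2}$. With probability at least $1-1/p$, none is added within $p^4$ steps. Altogether, with probability at least $1-3/p$, some copy is caught, having carried only subgraphs of $H$ until then.

Fix a copy $B$, and restart time when it is first caught. Call an edge *stray* if it meets $B$ and is not in $H$. Let $Y_t$ count the stray edges at time $t$. Stop when $Y_t=m-1$ or when an edge of $H$ is removed from $B$.

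Before stopping, consider a legal move on a pair $uv$ with $u\in B$. The clique $U$ of (F3) has at most $m+4\le\sqrt{N/\lambda}$ vertices. By Lemma 9, applied to the subgraph induced on $B$, it contains no remote pair of $B$. We may thus apply Lemma 10 to the matrix obtained from $K$ by replacing the block of $B$ with $Q$. By (F3), every path of $H-uv$ from $u$ to $v$ meets $U\setminus\{u,v\}$. Hence $\gamma=0$ for a stray edge, and $|\gamma|\ge\beta$ for an edge of $H$.

It follows that each step removes an edge of $H$ with probability at most $e^{-N\beta^2/4}$. Each step increases $Y_t$ with probability at most $a=e^{-\lambda/2}$, and every legal removal of a stray edge is accepted.

Deleting all stray edges leaves the disjoint union of $H$ and an induced subgraph of the current graph, which is chordal. By (F1), some stray edge can be removed legally whenever $Y_t>0$. In that case $Y_t$ decreases with probability at least $b=p^{-2}$.

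Let $\omega=b/a\ge e^{\lambda/4}$. Since $a(\omega-1)=b(1-1/\omega)\le1$, the stopped process $\omega^{Y_t}-t$ is a supermartingale. The probability of stopping within $t$ steps is therefore at most
$$(t+1)\,e^{-\lambda(m-1)/4}+t\,e^{-N\beta^2/4}.$$
For $t\le e^{\lambda m/8}$ this is at most $p^{-2}$, and we take a union bound over the copies. In each copy, $G^*$ has more than $m$ edges outside $H$, so the current graph cannot contain $G^*$ before stopping. ∎

In the second construction, the slowdown is caused by having more data. At smaller sample sizes, the sampler finds the true graph quickly.

**Proposition 8.** *Let $K=I-A$ be regular, where $A$ has zero diagonal and $\theta/2\le|A_{uv}|\le\theta$ on the edges of $G^*$. If $C\Lambda\theta^{-2}\le N\le c\lambda\theta^{-4}$, then the Giudici–Green sampler started at the empty graph is at $G^*$ after $p^4$ steps with probability at least $1-4/p$.*

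PROOF. At a subgraph of $G^*$, Lemma 10 applied to $K$ gives $|\gamma+A_{uv}|\le C\theta^2\le\eta$. Legal additions of true edges are thus accepted, and every other move is accepted with probability at most $e^{-\lambda/2}$. With probability at least $1-1/p$, no such other move occurs in $p^4$ steps.

By (F1), some true edge can be added at every proper chordal subgraph of $G^*$. There are at most $6p$ true edges, so the expected time until $G^*$ is reached or another move occurs is at most $3p^3$. Markov's inequality concludes the proof. ∎

For example, take copies of the second construction with $\theta=1/\log^2p$ and $\lambda=C_0\log p$. From the empty graph, the sampler finds $G^*$ in polynomial time when $N$ has order $\log^7p$. For the same distribution, it needs time $p^{\Omega(\log p/\log\log p)}$ at a sample size of order $\log^{13}p$.

## 5 CONCLUSION

Sparsity, good conditioning, a beta-min condition and a correctly specified model do not guarantee rapid mixing for local samplers on chordal graphs. The lower bound is exponential in $\min\{N,p\log p\}$. It is unaffected by informed proposals, auxiliary junction trees or nonreversible dynamics, as long as the number of edges changed per step stays bounded. For the classical single-edge sampler, slow convergence also occurs for generic parameters and from the empty graph.

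Several questions remain open. Our bound for general local samplers uses exact cancellations, while our bound for generic parameters covers only single-edge moves. From the empty graph we prove a quasi-polynomial bound, and we do not know whether an exponential one holds. We do not treat true graphs that are forests, or hyper-inverse Wishart priors with a fixed scale matrix. Finally, tempering methods lie outside our definition of a local sampler, and Proposition 8 suggests that flattening the likelihood may help.

## APPENDIX

**Lemma 9.** *Let $G\supseteq H$ be chordal, with $|G\setminus H|=j$. If an edge of $G$ joins two vertices in the same component of $H$, their distance in $H$ is at most $j+1$.*

PROOF. Let the distance be $h\ge2$. The edge and a shortest path of $H$ form a cycle of length $h+1$. This cycle has at least $h-2$ chords in $G$, as one sees by splitting it along a chord and using induction. None of these chords is in $H$, because the path is shortest. Counting the edge itself gives $j\ge h-1$. ∎

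**Lemma 10.** *Let $uv\in G$, with $G$ and $G-uv$ in $\mathcal G$. Let $U$ be as in (F3), with $|U|\le\sqrt{N/\lambda}$. Let $Q$ be regular, with $|S-Q^{-1}|\le\eta$ entrywise on $U\times U$. Let $\gamma$ be the $uv$ entry of $((Q^{-1})_U)^{-1}$. Then the following hold.*

1. *For some $\hat\gamma$ with $|\hat\gamma-\gamma|\le2\eta$, we have $N\hat\gamma^2/3\le\ell(G)-\ell(G-uv)\le N\hat\gamma^2$.*
2. *If $|\gamma|\le\eta$, then $\pi(G)/\pi(G-uv)\le e^{-\lambda/2}$. If $N\gamma^2\ge100\Lambda$, then $\pi(G)/\pi(G-uv)\ge e^{N\gamma^2/4}$.*
3. *We have $|\gamma-Q_{uv}|\le2\|Q-I\|_\infty^2$. Moreover, $\gamma=Q_{uv}$ if every path from $u$ to $v$ in the graph of $Q$, other than the edge $uv$, meets $U\setminus\{u,v\}$.*

PROOF. Let $V=(Q^{-1})_U$ and $M=(S_U)^{-1}$. We have $\|V-I\|_\infty\le1/9$ and $\|S_U-I\|_\infty\le1/9+c_0\le1/8$. Hence $\|V^{-1}\|_\infty\le9/8$ and $\|M-I\|_\infty\le1/7$.

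The identity $M-V^{-1}=M(V-S_U)V^{-1}$ shows that $\hat\gamma=M_{uv}$ is within $2\eta$ of $\gamma$. The diagonal entries of $M$ lie in $[6/7,8/7]$, and $|\hat\gamma|\le1/7$. The first claim now follows from (F3). The second follows from the first, together with (1) and $N\eta^2=c_0^2\lambda$.

For the third claim, let $O$ be the complement of $U$. The Schur complement formula gives
$$\gamma=Q_{uv}-Q_{uO}(Q_O)^{-1}Q_{Ov}.$$
Since $\|(Q_O)^{-1}\|_\infty\le10/9$, the last term is at most $2\|Q-I\|_\infty^2$ in absolute value. The matrix $(Q_O)^{-1}$ is block diagonal along the components of the graph of $Q_O$. Under the path condition, no component contains both a neighbor of $u$ and a neighbor of $v$, so the last term vanishes. ∎
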